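# START FROM THE LAST MASS: A SHORT PROOF THAT PROPER-SUBSET DATA CAN LEAVE COMPOSITION UNDETERMINED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two linear switched systems can agree on every experiment that omits an actuator and still disagree when all actuators act together, even if those experiments reach every state. Anonymous (2026) proves this for a chain of oscillators, using a Krylov-space calculation for reachability and a separate calculation of a derivative of order $2m+2$ for the disagreement. This note replaces both calculations by one observation: in a connected chain, the motion of the last mass determines all other positions and the input. Prescribing that motion reaches any state, and setting it to zero forces the input to vanish. The resulting proof covers the full theorem and needs only existence and uniqueness for linear differential equations. We also prove the accompanying composition certificate, without block matrices or pseudoinverses.

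## 1 INTRODUCTION

A compositional model predicts the effect of several actuators from experiments that engage only some of them. Anonymous (2026), called the *source paper* below, shows that visiting every state does not make such a prediction possible. Its Theorem 1 gives two systems that no proper subset of the $m$ actuators can distinguish, although one such subset reaches the whole phase space and the full set produces different step responses.

The example is a chain whose links are switched on by the actuators. It is easy to see that a missing link hides the far end of the chain. The work in the original proof lies in the other two claims, reachability and separation, which are established by computing with powers of the stiffness matrix. This suggests a question: *can both claims be read directly from the equations of motion?*

They can, if the equations are read from the far end. The equation of mass $j$ expresses the position of mass $j-1$ through masses $j$ and $j+1$, and the equation of mass 1 does the same for the input. In control terminology, the last position is a *flat output* (Fliess et al., 1995). This technique is classical, and the chain and its missing-link argument belong to the source paper. What we add is the use of this technique to settle both remaining claims at once.

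**Contributions.** (1) We prove Theorem 1 of the source paper by back-substitution, with no matrix powers, determinants or controllability criterion. The argument also separates the two systems under every nonzero input (Appendix A). (2) We give a self-contained proof of its Theorem 2, in which a single pair of extreme systems decides whether any given history is determined (Appendix B).

## 2 PROBLEM SETTING

**Systems and histories.** The class under study is

$$
M\ddot x+C\dot x+\Big(A+\sum_{j=1}^m q_j(t)S_j\Big)x=Bu(t),\qquad x(0)=\dot x(0)=0, \tag{1}
$$

with $x\in\mathbb R^n$ and $q(t)\in\{0,1\}^m$. The background $M\succ0$, $C\succeq0$, $A\succ0$, $B$ is given. The *effects* $S_j$ are symmetric and obey $0\preceq S_j\preceq L_jI$ for given caps $L_j$.

A *history* applies a piecewise-continuous input $u$ and a piecewise-constant schedule $q$ on a finite interval, and records the input and the position trajectory. Its *actuator set* consists of the indices $j$ with $q_j\not\equiv0$. It is a *single-actuator history* if $q(t)\in\{0,e_1,\dots,e_m\}$ at all times. Idling is allowed, as in Appendix B.2 of the source paper. Identities in time are understood away from the finitely many jumps of $u$ and $q$.

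**Comparing two systems.** Fix a history, and let $x$ be its trajectory for the effects $S_j$. Effects $\widetilde S_j$ with the same background produce the same trajectory if and only if

$$
\sum_{j=1}^m q_j\,(\widetilde S_j-S_j)\,x\equiv0. \tag{2}
$$

Indeed, subtracting the two equations shows that (2) holds exactly when $x$ also solves the second one, whose solution is unique.

## 3 WHEN HISTORIES SEPARATE TWO SYSTEMS

The case of two masses already contains the argument. For $\theta\in\{0,1\}$, consider

$$
\begin{aligned}
u&=\ddot x_1+\dot x_1+(1+2q_1+q_2)x_1-q_1x_2,\\
q_1x_1&=\ddot x_2+\dot x_2+(1+q_1+\theta q_2)x_2 .
\end{aligned}
$$

The parameter $\theta$ is visible exactly when $q_2x_2\not\equiv0$. If actuator 1 is never engaged, $x_2$ stays at zero, so seeing $\theta$ takes both actuators. If $q$ is constant with $q_1=1$, the second line gives $x_1$ from $x_2$, and the first then gives $u$. Thus $x_2$ can be prescribed freely, and it stays at zero only if $u$ does.

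**Theorem 1** (Anonymous, 2026, Theorem 1). *Let $m\ge2$. The class (1) with $n=m$ and scalar input contains two systems that share everything except one effect and have the following properties.*

*(a) In both systems, $\operatorname{rank}S_j\le2$ and $S_jB\ne0$ for all $j$.*

*(b) The two records coincide for each history whose actuator set is not all of $[m]$. The input is unrestricted, the actuators in the set may be switched or engaged together, and histories may be chosen adaptively.*

*(c) With actuators $1,\dots,m-1$ held on together, every phase state in $\mathbb R^{2m}$ can be reached from rest.*

*(d) With all actuators held on, the two unit-step responses are different.*

Appendix A carries out the two-mass argument for $m$ masses.

The second result concerns exact observations $S_jY_j$ of each effect on the columns of a matrix $Y_j$. An effect is *compatible* if it reproduces these observations and obeys its bounds. The compatible effects of actuator $j$ form an interval $S_{j,-}\preceq S_j\preceq S_{j,+}$ (Appendix B.1), and we put $W_j=S_{j,+}-S_{j,-}$. The *lower system* uses all the $S_{j,-}$, and the *upper system* uses all the $S_{j,+}$. Let $\mathcal R$ be the span of the states $(x,\dot x)$ that the lower system reaches by single-actuator histories, and write $P_x(x,\dot x)=x$.

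**Theorem 2** (Anonymous, 2026, Theorem 2). *All compatible systems agree on every history, including those with simultaneous activation, exactly when*

$$
W_jP_x\mathcal R=\{0\}\qquad(j=1,\dots,m). \tag{3}
$$

*Otherwise two compatible systems already disagree on some single-actuator history.*

Appendix B shows that the lower and upper systems always serve as this pair.

## 4 DISCUSSION AND LIMITATIONS

The source paper's proofs are the only earlier proofs of these theorems that we know. Table 1 compares the steps for Theorem 1.

**Table 1: Steps in the two proofs of Theorem 1.** The matrices $K$, $K_L$ and $K_R$ are the source paper's stiffness matrices.

| Claim | Source paper | This note |
|---|---|---|
| (a) | Inspection | The same |
| (b) | A missing link keeps the last mass at rest | The same |
| (c) | Determinant of $[e_1,\dots,K^{m-1}e_1]$; lift of the Krylov span to phase space; Kalman's criterion | Back-substitute a prescribed $x_m$ |
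| (d) | Band structure of $K_L^r$; telescoping of $K_R^r-K_L^r$; recursion for derivatives at zero; leading term of $x^{(2m+2)}(0^+)$ as a polynomial in $K$ | Back-substitute $x_m=0$ |

The saving does not come from our choice of constants. For any member of the source paper's family, the two coupling terms in (5) below are multiplied by nonzero constants. The same proof then applies, with nonzero leading coefficients in place of monic polynomials. The original calculation does give one thing that ours omits, an explicit derivative at which the step responses differ, but the theorem does not assert this.

The gain for Theorem 2 is smaller. Sufficiency rests on the source paper's invariant-subspace idea, with the invariance proved here directly. We remove the case distinction from necessity and the block-matrix calculation from the description of the interval. Like the originals, both proofs concern exact observations.

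## 5 RELATED WORK

**Chains and flat outputs.** Steering a system by prescribing an output from which the state and input follow by differentiation is the method of flatness (Fliess et al., 1995). Our recursion is the time-domain form of the three-term recurrence for Jacobi matrices, which shows that an eigenvector cannot vanish at an end of the chain (Gantmacher & Krein, 2002). Reachability of spring–mass chains driven at one end is also known. Montanaro (2006) treats the undamped case, and Montanaro (2008) treats proportional damping through characteristic and adjoint polynomials.

**Identifiability on reachable subspaces.** The description of reachability in switched linear systems by invariant subspaces is standard (Sun et al., 2002). For systems without switching, Ulusarslan et al. (2026) show that an informative experiment determines the dynamics on the subspace it can reach, and Gill & Li (2026) characterise output-equivalent systems through the observability matrix. The comparison (2) is an elementary criterion of the same kind.

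**Extreme completions.** The fact that bounded symmetric extensions form an operator interval goes back to Krein (1947). Appendix B.1 reproves the matrix case using the variational form of the shorted operator (Krein, 1947; Anderson & Trapp, 1975). None of the results cited in this section is assumed in the proofs.

## 6 CONCLUSION

The two systems of Theorem 1 differ only in a force on the last mass of a chain. When a link is missing, that mass never moves. When all links are present, its motion is free to be chosen and determines the input. These two facts prove the theorem.

## AI USE STATEMENT

This note was written by a language model. Its proofs have not been checked by a proof assistant.

## A PROOF OF THEOREM 1

**Construction.** Take $M=C=A=I_m$, $B=e_1$, $L_j=3$, and

$$
S_j=e_1e_1^\top+(e_j-e_{j+1})(e_j-e_{j+1})^\top\quad(j<m),\qquad
S_m=e_1e_1^\top+\theta\,e_me_m^\top. \tag{4}
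$$

The two systems are $\theta=0$ and $\theta=1$. Each effect is positive semidefinite, with rank at most two, trace at most three and $e_1^\top S_je_1\ge1$. This gives the caps and (a).

Put $x_0=u$, $q_0=1$ and $x_{m+1}=0$, and let $\kappa_j$ be the $j$th diagonal entry of $I+\sum_{i=1}^m q_iS_i$. Row $j$ of (1) reads

$$
q_{j-1}x_{j-1}=\ddot x_j+\dot x_j+\kappa_jx_j-q_jx_{j+1}\qquad(j=1,\dots,m). \tag{5}
$$

By (2), the two systems agree on a history exactly when $q_mx_m\equiv0$.

**A missing actuator: (b).** Suppose $q_k\equiv0$. If $k=m$, the systems agree. If $k<m$, rows $k+1,\dots,m$ form a homogeneous linear system in $x_{k+1},\dots,x_m$ alone, with zero initial data. Hence $x_m\equiv0$, and again the systems agree. An adaptive collector therefore sees the same records and makes the same choices in both.

**Holding the last mass still: (d).** Let all $q_j=1$. If the responses agreed, then $x_m\equiv0$. Rows $m,m-1,\dots,1$ would give in turn $x_{m-1}\equiv0,\dots,x_0\equiv0$. Since $x_0=u$, the responses differ for every input $u\not\equiv0$, including the unit step.

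**Prescribing the last mass: (c).** Let $q=(1,\dots,1,0)$, fix $T>0$, and take any smooth function $y$ that vanishes near $t=0$. Set $x_m=y$, and use rows $m,m-1,\dots,1$ to define $x_{m-1},\dots,x_1$ and $u=x_0$. All these functions vanish near $t=0$, so $x$ is the trajectory from rest under $u$.

Each row adds two derivatives with leading coefficient one. Consequently, entry number $r=0,\dots,2m-1$ of the list

$$
x_m,\ \dot x_m,\ x_{m-1},\ \dot x_{m-1},\ \dots,\ x_1,\ \dot x_1
$$

equals $y^{(r)}$ plus a fixed linear combination of lower derivatives of $y$. Choosing $y(T),y'(T),\dots,y^{(2m-1)}(T)$ one after another therefore gives any desired phase state at time $T$. A suitable $y$ is the Taylor polynomial with these derivatives, multiplied by a smooth function equal to 0 near $0$ and to 1 near $T$. ∎

## B COMPATIBLE EFFECTS AND THE CERTIFICATE

We use one fact about symmetric matrices:

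$$
0\preceq P\preceq Q\ \text{ and }\ Qx=0\quad\Longrightarrow\quad Px=0. \tag{6}
$$

It holds because $\|P^{1/2}x\|^2\le x^\top Qx=0$.

### B.1 The Interval of Compatible Effects

Drop the actuator index, and let $S$ be the effect that generated the observations. For $P\succeq0$, define the symmetric matrix $P_Y$ by

$$
x^\top P_Y\,x=\min_{y\in\operatorname{span}(Y)}(x+y)^\top P(x+y).
$$

The right side is the squared distance from $P^{1/2}x$ to the subspace $P^{1/2}\operatorname{span}(Y)$, so it is a quadratic form. It satisfies $0\preceq P_Y\preceq P$ and $P_YY=0$. If $\Delta$ is symmetric with $\Delta Y=0$, then $x^\top\Delta x$ is unchanged on replacing $x$ by $x+y$. For such $\Delta$, the inequality $\Delta\preceq P$ therefore implies $\Delta\preceq P_Y$.

Now $S+\Delta$ is compatible exactly when $\Delta Y=0$ and $-S\preceq\Delta\preceq LI-S$. Applying the preceding implication to $-\Delta$ and $\Delta$ gives

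$$
-S_Y\preceq\Delta\preceq(LI-S)_Y. \tag{7}
$$

Conversely, (7) implies the two bounds. It also implies $\Delta Y=0$, by (6) applied to $0\preceq\Delta+S_Y\preceq S_Y+(LI-S)_Y$. The compatible effects thus form the interval with endpoints $S_-=S-S_Y$ and $S_+=S+(LI-S)_Y$.

### B.2 Proof of Theorem 2

**One history.** Let $x$ be the lower system's trajectory. By (2), the upper system shares it exactly when

$$
\sum_jq_jW_j\,x\equiv0. \tag{8}
$$

Every compatible system satisfies $0\preceq\sum_jq_j(S_j-S_{j,-})\preceq\sum_jq_jW_j$. By (6) and (2), condition (8) therefore makes all compatible systems share $x$.

**Necessity.** If (3) fails for $j$, then one of the states spanning $\mathcal R$ has $W_jx\ne0$. Reach this state by a single-actuator history and continue with $q=e_j$. By continuity of $x$, (8) fails on an interval, so this history separates the lower and upper systems.

**Sufficiency.** Under (3), every trajectory that stays in $\mathcal R$ satisfies (8). It remains to show that the lower system stays in $\mathcal R$ under all histories. Write it as $\dot z=F_qz+Gu$ with $z=(x,\dot x)$.

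Extend a single-actuator history from its endpoint $z$, using a constant input $u$ and a constant $q\in\{0,e_1,\dots,e_m\}$. The state remains in the subspace $\mathcal R$, so its right derivative $F_qz+Gu$ lies in $\mathcal R$. Taking $z=0$ gives $\operatorname{range}G\subseteq\mathcal R$. Taking $u=0$ gives $F_q\mathcal R\subseteq\mathcal R$, because the endpoints span $\mathcal R$. Since

$$
F_q=F_0+\sum_jq_j(F_{e_j}-F_0),
$$

this inclusion extends to every $q\in\{0,1\}^m$. For any history, the equation can therefore be solved from zero inside $\mathcal R$, and by uniqueness that solution is the trajectory. ∎
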